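# A Short Proof of the Exactness of the Absolute Value Penalty Method for Nonsmooth Invex Fuzzy Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimization problems with a locally Lipschitz fuzzy objective function and locally Lipschitz crisp inequality constraints. Antczak's exactness theorem concerns a (weak) Karush-Kuhn-Tucker point at which the data are invex. It states that, for large penalty parameters, this point is (weakly) nondominated in the constrained problem if and only if it is so in the $l_1$ penalized problem. We give a short proof, with the same multiplier threshold and without compactness. One Lagrangian inequality gives the direct part. The converse, whose threshold depends on the point as in the original proof, follows from comparison with one feasible point and needs no invexity. An example shows that this dependence cannot be removed under the original hypotheses. We remove it when the feasible set is compact, a strictly feasible point exists, and the data are invex at every feasible point.

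**Key-Words:** fuzzy optimization, Clarke generalized gradient, invex function, nondominated solution, absolute value penalty function, exactness of the penalization.

## 1 Introduction

When the costs in an optimization model are imprecise, they can be described by fuzzy numbers. Such values are only partially ordered, so one looks for nondominated solutions, [1]. Optimality conditions for nonsmooth problems of this type were studied under invexity in [2], and under generalized invexity in [3].

An exact penalty method moves the constraints into the objective function without changing the solutions. For real-valued objectives, thresholds for the penalty parameter in terms of a Slater point or of Lagrange multipliers are classical, [4], [5], [6], and a general theory is given in [7]. Ye, [8], obtained exact penalization results for vector problems from error bounds. The absolute value, or $l_1$, penalty has been analyzed for invex scalar problems, [9], invex vector problems, [10], and interval-valued problems, [11], [12].

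The work closest to ours is Antczak's paper [13] on nonsmooth invex fuzzy problems. Its main result, Theorem 7, combines two direct statements (Theorems 4 and 5) with a converse (Theorem 6). These are proved separately, through relations (26)-(54) of that paper. The converse uses a multiplier rule for the penalized fuzzy problem, subdifferential calculus for the penalty term, a result of [10] on the invexity of $\max\{0,g\}$, and compactness of the feasible set. We know of no other proof of the theorem.

In Section 5 we prove all four statements without any of those four tools. Two observations make this possible. First, both kinds of Karush-Kuhn-Tucker point satisfy the same condition at a single level, so one inequality settles both direct statements. Second, all level sets of a fuzzy number lie in its $0$-level set, so one numerical comparison settles the converse.

The ingredients are classical. Lemma 1 is Hanson's sufficiency argument, [14] (see also [15]), written for generalized gradients. Comparison with a fixed feasible point is a standard step in the convergence theory of penalty methods, [16].

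Section 6 is not needed for this proof. There we ask when one penalty parameter serves all points, as the definition of exactness in [13] requires. The pointwise hypotheses of [13] do not ensure this. Compactness, Slater's condition and invexity at all feasible points together do.

## 2 Notations and Preliminaries

Let $\mathcal F(R)$ be the family of fuzzy numbers. We use only that $\tilde u\in\mathcal F(R)$ is described by nested compact intervals $[u^L_\alpha,u^R_\alpha]$, $\alpha\in[0,1]$, called its level sets, and that adding a real number to $\tilde u$ adds it to every endpoint. We index the endpoints by $I=\{L,R\}\times[0,1]$ and denote them by $u_i$, $i\in I$. Since the intervals are nested,

$$u^L_0\le u_i\le u^R_0\qquad\text{for all } i\in I. \tag{1}$$

**Definition 1.** Suppose that $u_i\le w_i$ for all $i\in I$. We write

- $\tilde u\preccurlyeq\tilde w$ if, at each level $\alpha$, at least one of the two inequalities is strict;
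- $\tilde u\prec\tilde w$ if the inequalities are strict for all left endpoints, or for all right endpoints;
- $\tilde u\ll\tilde w$ if all the inequalities are strict.

The first two are the dominance relations displayed in (10) and (9) of [13]. Clearly,

$$\tilde u\ll\tilde w\ \Longrightarrow\ \tilde u\prec\tilde w\ \Longrightarrow\ \tilde u\preccurlyeq\tilde w. \tag{2}$$

## 3 Nondifferentiable Invex Functions

We denote by $\partial h(y)$ the Clarke generalized gradient of a locally Lipschitz function $h:R^n\to R$ at $y$.

**Proposition 1.** [17, Sections 2.1-2.3] Let $h_1,\dots,h_r:R^n\to R$ be locally Lipschitz.

i) Each $\partial h_k(y)$ is nonempty and convex, and $\partial(\sum_k\beta_kh_k)(y)\subseteq\sum_k\beta_k\partial h_k(y)$ for all real $\beta_k$.

ii) If $y$ minimizes $\max_kh_k$ on $R^n$, then $0\in\sum_k\beta_k\partial h_k(y)$ for some $\beta_k\ge0$ with sum $1$, where $\beta_k=0$ unless $h_k$ attains the maximum at $y$.

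iii) A finite convex function on $R^n$ is locally Lipschitz, and its generalized gradient is its convex subdifferential.

Parts ii) and iii) are used only in Section 6.

**Definition 2.** [14], [18] A locally Lipschitz function $h$ is *invex at $y$* with respect to $\eta:R^n\times R^n\to R^n$ if

$$h(x)-h(y)\ge\xi^T\eta(x,y)\qquad\text{for all } x\in R^n,\ \xi\in\partial h(y). \tag{3}$$

A fuzzy function $\tilde f:R^n\to\mathcal F(R)$ is locally Lipschitz, or invex at $y$ with respect to $\eta$, if each endpoint function $f_i$, $i\in I$, has that property, [2], [13].

## 4 The Fuzzy Optimization Problem and its Optimality Conditions

Let $\tilde f:R^n\to\mathcal F(R)$ and $g_j:R^n\to R$, $j\in J=\{1,\dots,m\}$, be locally Lipschitz. We study the problem

$$\tilde f(x)\to\min\qquad\text{s.t. } g_j(x)\le0,\ j\in J. \tag{FO}$$

Let $\Omega$ be its feasible set, and put

$$p(x)=\sum_{j\in J}\max\{0,g_j(x)\}.$$

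Thus $p=0$ on $\Omega$ and $p>0$ outside $\Omega$.

**Definition 3.** [1], [13] A point $\hat x\in\Omega$ is a *nondominated* solution of (FO) if no $x\in\Omega$ satisfies $\tilde f(x)\preccurlyeq\tilde f(\hat x)$. It is a *weakly nondominated* solution if no $x\in\Omega$ satisfies $\tilde f(x)\prec\tilde f(\hat x)$.

By (2), nondominated solutions are weakly nondominated.

**Definition 4.** [13] Let $\hat x\in\Omega$. Below, $v\in R^m$ denotes a vector with $v_j\ge0$ and $v_jg_j(\hat x)=0$ for $j\in J$.

The point $\hat x$ is a *Karush-Kuhn-Tucker (KKT) point* if, for every $\alpha$, there are such a $v$ and weights $\vartheta_1,\vartheta_2>0$, $\vartheta_1+\vartheta_2=1$, with

$$0\in\partial(\vartheta_1f^L_\alpha+\vartheta_2f^R_\alpha)(\hat x)+\sum_jv_j\partial g_j(\hat x).$$

It is a *weak KKT point* if, for some $\alpha$ and some such $v$,

$$0\in\partial f^L_\alpha(\hat x)+\sum_jv_j\partial g_j(\hat x),\qquad 0\in\partial f^R_\alpha(\hat x)+\sum_jv_j\partial g_j(\hat x).$$

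(In (13) of [13] the sum of the weights is misprinted as $0$. The proofs there use $1$.)

By Proposition 1 i), both kinds of point satisfy

$$0\in\vartheta_1\partial f^L_\alpha(\hat x)+\vartheta_2\partial f^R_\alpha(\hat x)+\sum_jv_j\partial g_j(\hat x) \tag{4}$$

with positive weights of sum $1$. For a KKT point this is the sum rule. For a weak KKT point, average the two inclusions, which gives $\vartheta_1=\vartheta_2=\frac12$.

**Lemma 1.** Let $y\in\Omega$, let $K\subset I$ be finite, and let $f_i$, $i\in K$, and $g_j$, $j\in J$, be invex at $y$ with respect to the same $\eta$. Suppose that $\lambda_i\ge0$ and $v_j\ge0$ satisfy

$$0\in\sum_{i\in K}\lambda_i\partial f_i(y)+\sum_jv_j\partial g_j(y),\qquad v_jg_j(y)=0\quad(j\in J). \tag{5}$$

Then, for every $x\in R^n$,

$$\sum_{i\in K}\lambda_i\big(f_i(y)-f_i(x)\big)\le\sum_jv_jg_j(x)\le\big(\max_jv_j\big)\,p(x). \tag{6}$$

*Proof.* Choose generalized gradients whose weighted sum in (5) is zero, and add the corresponding inequalities (3) with the same weights. The terms containing $\eta$ cancel, leaving

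$$\sum_{i\in K}\lambda_i\big(f_i(x)-f_i(y)\big)+\sum_jv_j\big(g_j(x)-g_j(y)\big)\ge0 .$$

Since $v_jg_j(y)=0$, this is the first inequality in (6). The second follows from $v_j\ge0$ and $g_j\le\max\{0,g_j\}$. ∎

## 5 Exactness Property of the Absolute Value Penalty Method

For $\rho>0$, the penalized problem is

$$\tilde P(x,\rho)=\tilde f(x)+\rho\,p(x)\to\min,\qquad x\in R^n. \tag{FP($\rho$)}$$

Its endpoint functions are $f_i+\rho p$. Its (weakly) nondominated solutions are defined as in Definition 3, with $\tilde P(\cdot,\rho)$ and $R^n$ in place of $\tilde f$ and $\Omega$.

The first result contains Theorems 4 and 5 of [13]. For a weak KKT point, [13] concludes only weak nondominance.

**Theorem 1.** Let $\hat x$ be a KKT point or a weak KKT point of (FO), with multiplier $v$ at a level $\alpha$. Let $f^L_\alpha$, $f^R_\alpha$ and all $g_j$ be invex at $\hat x$ with respect to the same $\eta$. If $\rho\ge\max_jv_j$, then $\hat x$ is a nondominated, and hence weakly nondominated, solution of (FP($\rho$)).

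*Proof.* Suppose that $\tilde P(x,\rho)\preccurlyeq\tilde P(\hat x,\rho)=\tilde f(\hat x)$. Add the two inequalities at level $\alpha$, at least one of which is strict, with the positive weights from (4). Together with Lemma 1, this gives

$$\rho\,p(x)<\vartheta_1\big(f^L_\alpha(\hat x)-f^L_\alpha(x)\big)+\vartheta_2\big(f^R_\alpha(\hat x)-f^R_\alpha(x)\big)\le\rho\,p(x),$$

a contradiction. ∎

We turn to the converse, [13, Theorem 6]. Its statement has $\hat x\in\Omega$, but its proof also excludes an infeasible $\hat x$, by means of a threshold that depends on $\hat x$ (see (54) there). We cover both cases, with neither invexity nor compactness.

**Theorem 2.** Let $x_0\in\Omega$ and $\hat x\in R^n$. Put $\rho(\hat x)=0$ if $\hat x\in\Omega$, and otherwise

$$\rho(\hat x)=\frac{f^R_0(x_0)-f^L_0(\hat x)}{p(\hat x)} .$$

If $\rho>\rho(\hat x)$ and $\hat x$ is a (weakly) nondominated solution of (FP($\rho$)), then $\hat x$ is feasible and is a (weakly) nondominated solution of (FO).

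*Proof.* If $\hat x\notin\Omega$, then (1) gives, for every $i\in I$,

$$f_i(x_0)\le f^R_0(x_0)<f^L_0(\hat x)+\rho\,p(\hat x)\le f_i(\hat x)+\rho\,p(\hat x).$$

Thus $\tilde P(x_0,\rho)\ll\tilde P(\hat x,\rho)$, which by (2) contradicts the assumption. So $\hat x\in\Omega$. Since $\tilde P(\cdot,\rho)=\tilde f$ on $\Omega$, a point dominating $\hat x$ in (FO) would also dominate it in (FP($\rho$)). ∎

The main theorem of [13] follows.

**Theorem 3.** (cf. [13, Theorem 7]) Under the hypotheses of Theorem 1, including $\rho\ge\max_jv_j$, the point $\hat x$ is a (weakly) nondominated solution of (FO) if and only if it is a (weakly) nondominated solution of (FP($\rho$)). In fact, it is a nondominated solution of both problems.

*Proof.* Apply Theorem 1, and then Theorem 2 with $\rho(\hat x)=0$. ∎

**Remark 1.** The necessary conditions in [13, Theorem 3] allow one weight in (4) to vanish. The equivalence in Theorem 3 also holds for such multipliers, provided that $\rho>\max_jv_j$. Indeed, if $\tilde P(x,\rho)\preccurlyeq\tilde P(\hat x,\rho)$, the computation in Theorem 1 gives $\rho p(x)\le(\max_jv_j)p(x)$, so $x\in\Omega$. Hence the same points dominate $\hat x$ in the two problems.

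## 6 The Choice of the Penalty Parameter

Definition 19 of [13] asks for one threshold above which the two solution sets coincide. The next example shows that the hypotheses of [13, Theorems 6 and 7] do not provide such a threshold.

**Example 1.** For $(s,t)\in R^2$ and $k\in R$, put $\ell_k(s,t)=kt-k^2s-k^4$, and let

$$a=\ell_{-1},\qquad b=\max_{k\in R}\ell_k,\qquad c=\tfrac13a+\tfrac23b .$$

These functions are finite and convex, and $a\le c\le b$. Let $\tilde f$ be the triangular fuzzy function $(a,c,b)$, so that

$$f^L_\alpha=(1-\alpha)a+\alpha c,\qquad f^R_\alpha=(1-\alpha)b+\alpha c .$$

Take the single constraint

$$g(s,t)=\max\big\{s,\ \min\{s^2+t^2-1,\,1\}\big\}\le0 .$$

Then $\Omega$ is a compact half-disc, and $g(-\frac12,0)<0$. We have $g\ge s$ everywhere, with equality near $(0,\frac12)$ and wherever $s>1$. At these points, therefore, $\tilde f$ and $g$ are invex with respect to $\eta(x,y)=x-y$.

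For $k>0$, the inequalities $b\ge\ell_k$ and $g\ge s$ give

$$ka+b+k(1+k)g\ \ge\ -k-k^4\qquad\text{on } R^2. \tag{7}$$

If $s\ge0$, then $\ell_k(s,t)$ is concave in $k$, so $b(s,t)=\ell_k(s,t)$ when $t=2ks+4k^3$. Equality holds in (7) at any such point where $g=s$.

Take $k=\frac12$ and $s=0$. Then $(0,\frac12)$ minimizes $c+\frac12g$, and $g(0,\frac12)=0$. Since $c=\frac13f^L_\alpha+\frac23f^R_\alpha$ for all $\alpha$, this is a KKT point. All the hypotheses of [13, Theorem 7] hold at it for large $\rho$.

Now take $k=\rho$ and $s=2$. Since $p\ge g$, with equality when $s=2$, the point $x_\rho=(2,4\rho+4\rho^3)$ minimizes

$$\rho\,(f^L_0+\rho p)+(f^R_0+\rho p).$$

So, for every $\rho>0$, the problem (FP($\rho$)) has an infeasible nondominated solution $x_\rho$, and the data are invex at $x_\rho$. The threshold in the converse statement therefore cannot be chosen independently of the point.

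A common threshold does exist under the following assumption.

**(H)** The set $\Omega$ is compact. There are $x_0\in R^n$ and $\delta>0$ with $g_j(x_0)\le-\delta$ for all $j\in J$. The functions $\tilde f$ and $g_j$, $j\in J$, are invex at every point of $\Omega$ with respect to the same $\eta$.

Under (H), put

$$\bar\rho=\frac{f^R_0(x_0)-\min_{\Omega}f^L_0}{\delta}.$$

This is a fuzzy analogue of the Slater point thresholds of [4], [6]. As in the exact penalty principle, [8], [17], we replace each infeasible point by a better feasible one. To find it, we use the usual max-function derivation of the Fritz John conditions.

**Lemma 2.** Assume (H). For every $x\in R^n$ there is $y\in\Omega$ such that

$$f_i(y)\le f_i(x)+\bar\rho\,p(x)\qquad\text{for all } i\in I. \tag{8}$$

*Proof.* Each inequality in (8) defines a closed subset of the compact set $\Omega$. It is therefore enough to satisfy those with $i$ in an arbitrary nonempty finite set $K\subset I$.

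Let $y$ minimize $\max_{i\in K}(f_i(\cdot)-f_i(x))$ on $\Omega$, and let $\gamma$ be the minimum value. The maximum of the functions

$$f_i(\cdot)-f_i(x)-\gamma\quad(i\in K),\qquad g_j\quad(j\in J)$$

is nonnegative on $R^n$ and vanishes at $y$. Proposition 1 ii) gives $\lambda_i,v_j\ge0$, not all zero, which satisfy (5), and such that $f_i(y)-f_i(x)=\gamma$ whenever $\lambda_i>0$.

Put $\Lambda=\sum_{i\in K}\lambda_i$. Evaluating (6) at $x_0$ and using (1), we get

$$\delta\sum_jv_j\le\sum_{i\in K}\lambda_i\big(f_i(x_0)-f_i(y)\big)\le\delta\bar\rho\Lambda .$$

Hence $\Lambda>0$ and $\max_jv_j\le\bar\rho\Lambda$. Evaluating (6) at $x$ now gives $\Lambda\gamma\le\bar\rho\Lambda\,p(x)$. Thus $\gamma\le\bar\rho\,p(x)$, as required. ∎

**Theorem 4.** Assume (H), and let $\rho>\bar\rho$. Then (FO) and (FP($\rho$)) have the same nondominated solutions and the same weakly nondominated solutions.

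*Proof.* By Lemma 2, for each $x\notin\Omega$ there is $y\in\Omega$ with

$$\tilde P(y,\rho)=\tilde f(y)\ll\tilde P(x,\rho). \tag{9}$$

So every (weakly) nondominated solution of (FP($\rho$)) is feasible. It is a solution of the same kind of (FO), because $\tilde P(\cdot,\rho)=\tilde f$ on $\Omega$.

Conversely, let $\hat x$ be a (weakly) nondominated solution of (FO). No feasible point dominates it in (FP($\rho$)). If an infeasible point $x$ did, then (9) would give $\tilde f(y)\ll\tilde f(\hat x)$ with $y\in\Omega$, which is impossible by (2). ∎

**Example 2.** Take the crisp objective function $f(x)=x$ on $R$.

For $g(x)=|x-1|-1$, assumption (H) holds with $x_0=1$ and $\delta=1$, and $\bar\rho=1$. At $\rho=1$, every $x<0$ minimizes the penalized function, although it is infeasible. Thus the condition $\rho>\bar\rho$ cannot be weakened to $\rho\ge\bar\rho$.

For $g(x)=x^2$, all of (H) holds except strict feasibility. The penalized minimizer $-1/(2\rho)$ is infeasible for every $\rho>0$, so strict feasibility cannot be dropped from (H).

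## 7 Conclusions

The exactness theorem of [13] reduces to the Lagrangian inequality (6) and the bounds (1). Its direct part needs invexity at one point and one level. Its converse, with a threshold depending on the point, needs neither invexity nor compactness. Equality of the whole solution sets is a stronger property, which can fail under the pointwise hypotheses. It holds for every $\rho>\bar\rho$ when the feasible set is compact, a strictly feasible point exists, and the data are invex at all feasible points with respect to a common $\eta$.
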